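# Feedback-Gated Reservoir Sampling: The Optimal Replay-Gradient Error of Class-Balanced Replay with a Learned Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-based class-incremental learning keeps a small reservoir for each class, and a gate can bias which samples enter it. Mahanty, Jin, and Zeng computed the replay-gradient error of a gate that is fixed independently of the data. With $q$ slots, that error is a variance of order $1/q$ plus a squared bias, so a biased gate helps only below a critical capacity. We determine the best error over all gates, including gates that change over time and are trained on the samples they score. Let $\rho$ bound the squared coefficient of variation of the gate, and let $\Sigma$ be the gradient covariance. As $\rho\to0$, the optimal long-run error is
$$
(1+o(1))\,q^{-1}\operatorname{tr}\big[\Sigma(I+\theta\Sigma)^{-1/2}\big]
$$
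uniformly in $q$, where $\theta$ solves a scalar equation in $q\rho$. For large $q\rho$, this expression behaves as $(\operatorname{tr}\Sigma^{1/2})^2/(\rho q^2)$. An explicit feedback gate attains it under the original moment assumption, and the classification margin inherits the rate. For atomless gradients, the same expression gives the optimal order at every $\rho$. We also construct an unbiased gate that strictly improves on uniform replay for every nonconstant statistic and every $q\ge2$.

## 1 Introduction

A diagnosis model in a manufacturing system has to learn new hazard classes without forgetting earlier ones. Replay does this by training on a few stored samples of each earlier class. Its quality depends on how closely the average gradient of those samples matches the gradient of the class.

Class-Balancing Reservoir Sampling (CBRS) [2, 3] stores $q$ uniform samples per class. Its mean-squared gradient error is $V/q$, where $V$ is the total gradient variance. Class-aware Latent Attention Replay (CLAR) [1] multiplies the admission probability of CBRS by a gate derived from the classifier. For a fixed gate, Theorem 1 of [1] gives the limiting error
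$$
\tilde V/q+\|\delta\|^2, \tag{1.1}
$$
where $\tilde V$ is the gradient variance of the admitted samples and $\delta$ is their bias. The same theorem converts this error into a bound on the margin deviation.

That analysis leaves three gaps. First, it assumes that the gate is independent of the arrivals, whereas CLAR learns its gate from them. Second, it evaluates a given gate and does not say how well any gate can do. Third, its advantage over CBRS requires a covariance condition and, when $\delta\ne0$, a capacity below a critical value.

We close these gaps while keeping the update rule of [1], with its equal weights and uniformly random eviction. The key idea is to favor a sample when it corrects the current error of the buffer. The contributions are as follows.

- We prove a lower bound on the replay-gradient error for gates that may depend on the entire stream, including future arrivals.
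- We give a feedback gate with error $O(q^{-2})$ that matches this bound. For weakly selective gates the leading constant is exact, uniformly in the capacity. Under a kurtosis bound it is also uniform in the dimension.
- We bound the margin deviation from both sides.
- We remove the critical capacity with an unbiased gate that improves on CBRS for all statistics at once and at every stream length.

Section 2 reviews related work. Section 3 defines the model and the gate, Section 4 states the results, and Section 5 concludes.

## 2 Related Work

### 2.1 Replay Buffers and Sample Compression

The closest work is [1], whose model and error criterion we adopt. A squared error of order $q^{-2}$ is known for procedures with more control over the stored set. Herding attains it in finite dimension under suitable conditions by optimizing each selected point [4, 5]. Low-rank thinning gives spectral bounds for compressing a given data set [6]. Paige, Sejdinovic, and Wood [7] optimize a streaming subset to match a kernel mean. With unequal weights, finitely many means can even be matched exactly, and positive quadrature attains optimal spectral rates [8, 9].

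A gated reservoir cannot choose which entry leaves and cannot reweight entries. It can only decline some of the $O(q\log N)$ expected replacements that CBRS proposes in $N$ arrivals. The results above do not determine its optimal error.

### 2.2 Balancing by Feedback

Biasing a random decision against the current imbalance goes back at least to Efron's biased coin [10]. It underlies online thinning [11, 12] and the self-balancing walk [13], from which we take the linear form of the feedback. Fiedler et al. [14] relate stochastic vector balancing to a limiting control problem. In these settings, accepted items stay. In a reservoir, every admission also deletes a random item whose law depends on earlier decisions.

Our gain comes from the Riccati equation of linear-quadratic control [15]. The upper bound uses squared distances to convex sets as Lyapunov functions, a device related to the smooth envelopes of [16].

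## 3 Methodology

### 3.1 Problem Setting

*Samples and gradients.* Per-class quotas balance the buffer for any gate [1, Proposition 1], so we study one class with quota $q$. Its samples $X_n=(z_n,y_n)$, each a latent vector in $\mathbb R^d$ with a binary label vector, are i.i.d. with law $\pi$.

As in [1], the logit of an output class $c'$ is $v^\top\psi(z)$, where $\psi(z)=z\odot(A_0z)$ and $A_0$ is fixed. With the sigmoid $\sigma$ and a class weight $w_0$, the cross-entropy loss has gradient
$$
g(v;x)=(w_0y_{c'}+1-y_{c'})\big(\sigma(v^\top\psi(z))-y_{c'}\big)\psi(z).
$$
The objectives $\mathcal J$ and $\hat{\mathcal J}$ average this loss over $\pi$ and over the buffer, respectively, and add the same twice differentiable convex term. Let $v^\star$ and $\hat v$ be interior minimizers, and put
$$
g(x)=g(v^\star;x),\qquad m=\mathbb E_\pi g,\qquad \Sigma=\operatorname{Cov}_\pi(g),\qquad V=\operatorname{tr}\Sigma .
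$$
Throughout, we assume $\mathbb E\|z\|^4<\infty$, as in [1], and $V>0$. Since $\|g(v;x)\|\le\text{const}\cdot\|z\|^2$, the covariance is finite.

*Buffer update.* The first $q$ arrivals form the buffer $B_q$. For $n>q$, draw $U_n$ uniformly from $[0,1]$ and $J_n$ uniformly from $\{1,\dots,q\}$. These draws are independent of each other, of the stream, and of any side information. The sample $X_n$ overwrites slot $J_n$ exactly when
$$
U_n<\frac qn\,H_n .
$$
The *gate* $H_n\in[0,1]$ may depend on the whole stream, on side information, and on $(U_k,J_k)_{k<n}$. It is *online* if it depends only on $X_1,\dots,X_n$ and $(U_k,J_k)_{k<n}$. CBRS has $H_n=1$, and [1] analyzes fixed gates $H_n=h(X_n)$.

With $\bar g(B)=q^{-1}\sum_{x\in B}g(x)$, the replay-gradient error is
$$
\mathcal E(N)=\mathbb E\|\bar g(B_N)-m\|^2 .
$$

*Selectivity.* Write $\bar h_n=\mathbb EH_n$. The class $\mathcal H(\rho)$ of gates with *selectivity at most $\rho$* is defined by
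$$
\bar h_n>0,\qquad \sum_n\frac{\bar h_n}{n}=\infty,\qquad \limsup_{n\to\infty}\frac{\operatorname{Var}H_n}{\bar h_n^2}\le\rho .
$$
The second condition says that the expected number of replacements is infinite. Every gate with $\liminf\bar h_n=p>0$ belongs to $\mathcal H(1/p-1)$. For a fixed gate, the selectivity is the $\chi^2$ divergence of the admitted law from $\pi$. We seek
$$
\mathcal E^\star(q,\rho)=\inf_{H\in\mathcal H(\rho)}\ \limsup_{N\to\infty}\mathcal E(N).
$$

### 3.2 The Spectral Profile

Let $\lambda_1,\dots,\lambda_{d_0}$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. The standardized gradient $\xi$ has coordinates $\xi_i(x)=u_i^\top(g(x)-m)/\sqrt{\lambda_i}$, so $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$.

For $s>0$, let $\theta=\theta(s)>0$ be the unique solution of
$$
\sum_i\frac{(1-t_i)^2}{t_i}=s,\qquad t_i=(1+\theta\lambda_i)^{-1/2}, \tag{3.1}
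$$
and define
$$
\Phi(s)=\sum_i\lambda_it_i=\operatorname{tr}\big[\Sigma(I+\theta\Sigma)^{-1/2}\big].
$$
Clearly $\Phi(s)<V$. Appendix C shows that
$$
\frac{(\operatorname{tr}\Sigma^{1/2})^2}{s+2d_0}\le\Phi(s)\le\frac{(\operatorname{tr}\Sigma^{1/2})^2}{s},
\qquad
\Phi(s/\alpha)\le\alpha\Phi(s)\quad(\alpha\ge1). \tag{3.2}
$$

### 3.3 The Feedback Gate

For a design level $\rho$, set
$$
\theta=\theta(q\rho),\qquad G=\theta\big(I+(I+\theta\Sigma)^{1/2}\big)^{-1},\qquad e(B)=\bar g(B)-m .
$$
Let $\operatorname{clip}_b$ denote projection onto $[-b,b]$. The feedback gate is $H_n=h(B_{n-1},X_n)$, where
$$
h(B,x)=\frac{\mathbf 1\{x\in\mathcal I\}}{1+b}\left[1-\operatorname{clip}_b\!\left(\frac{(g(x)-m)^\top Ge(B)}{\max\{1,\ \|\Sigma^{1/2}Ge(B)\|/L\}}\right)\right]. \tag{3.3}
$$
A sample whose gradient points along the current error is thus less likely to enter.

The set $\mathcal I$ and the constants $b,L\in(0,1]$ do not depend on $q$. Under the kurtosis condition
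$$
\mathbb E(u^\top\xi)^4\le K\quad\text{for all unit vectors }u, \tag{3.4}
$$
we take $\mathcal I$ to be the whole space, $b=\rho^{1/6}$, and $L=\rho^{1/3}$. Appendix E gives the choice without (3.4).

The *learned version* replaces $(v^\star,m,\Sigma)$ by estimates $(v_n,m_n,\Sigma_n)$ that are computed from earlier arrivals and converge in probability. We require $\Sigma_n\succeq0$ and set $G=0$ if $\Sigma_n=0$. If $v_n\to v^\star$ almost surely, the running mean and covariance of $g(v_k;X_k)$ are suitable estimates and need $O(d^2)$ memory.

## 4 Theoretical Analysis of Feedback Gating

All proofs are in the Appendix.

### 4.1 Improvement at Every Capacity

We first show that feedback removes the trade-off between bias and variance in (1.1). Let $k_0(x,x')=e^{-\|x-x'\|^2}$. With independent $X,\tilde X\sim\pi$, define the centered kernel
$$
k(x,x')=\tfrac12\big[k_0(x,x')-\mathbb Ek_0(X,x')-\mathbb Ek_0(x,X)+\mathbb Ek_0(X,\tilde X)\big].
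$$

**Proposition 1 (No critical capacity).** *Let $q\ge2$ and $\beta\in(0,1]$. The gate*
$$
H_n=\frac1{1+\beta}\Big(1-\frac\beta q\sum_{x\in B_{n-1}}k(X_n,x)\Big)
$$
*belongs to $\mathcal H(\beta^2)$, and every slot has law exactly $\pi$ at all times. For every $N>q$ and every square-integrable vector statistic $f$ that is not almost surely constant,*
$$
\mathbb E\Big\|\frac1q\sum_{x\in B_N}f(x)-\mathbb E_\pi f\Big\|^2<\frac{\operatorname{tr}\operatorname{Cov}_\pi(f)}{q}.
$$

The right side is the error of CBRS. This gate uses $\pi$ only to center the kernel. The same buffer therefore improves the replay gradient for every output class and every value of $(v,A_0)$, unless that gradient is constant.

### 4.2 Replay Law

For a measurable function $h(B,x)\in[0,1]$, let $\Lambda$ be the Markov kernel that draws $X\sim\pi$ and, with probability $h(B,X)$, writes it into a uniform slot.

**Lemma 1 (Replay law).** *Suppose $h(B,x)\ge h_0(x)\ge0$ and $p=\mathbb E_\pi h_0>0$. Then $\Lambda$ has a unique invariant law $\Pi$. Let $H$ be an online gate with $H_n\ge h_0(X_n)$ and $\mathbb E|H_n-h(B_{n-1},X_n)|\to0$. Then:*

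1. *The law of every slot is at most $\pi/p$, at all times and under $\Pi$.*
2. *The law of $B_N$ tends to $\Pi$ in total variation, and $\mathcal E(N)\to\mathbb E_\Pi\|\bar g-m\|^2$.*
3. *The mean and variance of $H_n$ tend to those of $h(B,X)$ under $\Pi\otimes\pi$.*

*For $b<1$ and $\pi(\mathcal I)>0$, the hypotheses hold for (3.3) and for its learned version.*

### 4.3 Replay-Gradient Error and Margin Stability

For a test sample $(z_*,y_*)$ and a threshold $\tau_0$, the margin is $\gamma(v)=(2y_{*,c'}-1)(v^\top\psi(z_*)-\tau_0)$.

**Theorem 1 (Optimal replay-gradient error and margin stability).**

**(a)** *There are $\rho_0>0$ and a function $\omega$ with $\omega(\rho)\to0$ as $\rho\to0$, both independent of $q$, such that for all $q\ge1$ and $0<\rho\le\rho_0$,*
$$
(1-\omega(\rho))\,\frac{\Phi(q\rho)}q\ \le\ \mathcal E^\star(q,\rho)\ \le\ (1+\omega(\rho))\,\frac{\Phi(q\rho)}q . \tag{4.1}
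$$
*The gate (3.3), exact or learned, achieves the upper bound at a design level $(1-o(1))\rho$. Under (3.4), one can take $\omega(\rho)=C\sqrt K\rho^{1/6}$ and $\rho_0=1/(CK^3)$, with $C$ an absolute constant.*

**(b)** *If $g(X)$ has no atoms, then for every $\rho>0$ the ratio $q\mathcal E^\star(q,\rho)/\Phi(q\rho)$ lies between two positive constants independent of $q$. If (3.4) holds and each $\xi_i$ has a density bounded by $D_0$, these constants depend only on $(\rho,K,D_0)$.*

**(c)** *Suppose, as in [1], that $\nabla^2\hat{\mathcal J}\succeq\mu I$ almost surely on the segment from $v^\star$ to $\hat v$, for a constant $\mu>0$. Then the gate in (a) satisfies*
$$
\limsup_{N\to\infty}\mathbb E\big(\gamma(\hat v)-\gamma(v^\star)\big)^2\le(1+\omega(\rho))\,\frac{\|\psi(z_*)\|^2}{\mu^2}\,\frac{\Phi(q\rho)}q .
$$
*Suppose also that $\nabla^2\hat{\mathcal J}\preceq\mu_1I$ on that segment, and that the test sample is drawn independently with $\mathbb E\psi(z_*)\psi(z_*)^\top\succeq\mu_0I$. Then every gate in $\mathcal H(\rho)$ satisfies*
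$$
\limsup_{N\to\infty}\mathbb E\big(\gamma(\hat v)-\gamma(v^\star)\big)^2\ge\frac{\mu_0}{\mu_1^2}\,\mathcal E^\star(q,\rho).
$$

**Corollary 1 (Fixed and feedback gates).** *Let $\rho\le\rho_0$. For every $q$, every fixed gate in $\mathcal H(\rho)$ has limiting error at least $(1-\omega(\rho))V/q$. The gate in Theorem 1(a) has limiting error at most*
$$
(1+\omega(\rho))\,\frac{(\operatorname{tr}\Sigma^{1/2})^2}{\rho\,q^2}.
$$
*Moreover, consider any fixed gate with positive mean, of any selectivity, that does not admit only samples with $g=m$. Its limiting error exceeds that of the feedback gate by a factor of order at least $q$.*

### 4.4 Implications for Replay

A weak fixed gate cannot improve on CBRS to first order, whatever score it uses. A weak feedback gate multiplies the error by $\Phi(q\rho)/V$, which tends to zero as the capacity grows. The gain therefore comes from reading the buffer. Access to future samples adds nothing to first order, because an online gate attains the lower bound in (4.1).

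Capacity and selectivity enter this factor only through $q\rho$. For example, with $d_0$ equal eigenvalues, the factor $t$ solves $(1-t)^2/t=q\rho/d_0$. It equals $1/2$ at $q\rho=d_0/2$.

*Scope.* As in [1], the quota and the target gradient are fixed, and the arrivals within a class are i.i.d. Theorem 1 concerns $N\to\infty$, while Proposition 1 holds at finite $N$. The leading constant is identified only as $\rho\to0$, and $\rho_0$ is not optimized. The gate (3.3) is tuned to one gradient and may bias other statistics. The lower bounds do not cover rules that select the evicted entry or reweight the buffer.

## 5 Conclusion

We determined the optimal long-run replay-gradient error of a gated reservoir without assuming that the gate is independent of the data. Feedback lowers the error and the squared margin deviation from order $1/q$ to order $1/q^2$, and it removes the critical capacity. The exact constant for strongly selective gates remains open, as does the performance of feedback gating when the encoders are trained jointly.

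## References

[1] A. Mahanty, R. Jin, Y. Zeng. Class-aware Latent Attention Replay (CLAR): Class incremental hazard diagnosis for resilient AI in the Manufacturing Industrial Internet. arXiv:2610.39323, 2026.

[2] J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 1985.

[3] A. Chrysakis, M.-F. Moens. Online continual learning from imbalanced data. *ICML*, 2020.

[4] Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[5] F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

[6] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. *ICML*, 2025.

[7] B. Paige, D. Sejdinovic, F. Wood. Super-sampling with a reservoir. *UAI*, 2016.

[8] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

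[9] S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

[10] B. Efron. Forcing a sequential experiment to be balanced. *Biometrika*, 1971.

[11] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*, 2019.

[12] G. Smirnov, R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

[13] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[14] C. Fiedler, J. Jackson, D. Lacker, J. Niles-Weed. The mean-field limit of online stochastic vector balancing. arXiv:2605.14149, 2026.

[15] R. E. Kalman. Contributions to the theory of optimal control. *Bol. Soc. Mat. Mexicana*, 1960.

[16] Z. Chen, S. T. Maguluri, S. Shakkottai, K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.

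# Appendix

## A Proof of Proposition 1

Let $\mathsf K$ be the integral operator of $k$ on the centered functions in $L^2(\pi)$. It is compact and self-adjoint, and its norm is at most $1$ because $|k|\le1$. For centered $f\neq0$,
$$
\langle f,\mathsf Kf\rangle=\tfrac12\iint k_0(x,x')f(x)f(x')\,d\pi\,d\pi>0 .
$$
Indeed, the double integral is a Gaussian average of the squared modulus of the Fourier transform of the nonzero measure $f\,d\pi$. Hence $\mathsf K$ has an orthonormal eigenbasis with eigenvalues in $(0,1]$.

Put $\bar h=1/(1+\beta)$, $w=H_n/\bar h$, and $M_n(f)=\sum_{x\in B_n}f(x)$. For centered $f$,
$$
\mathbb E[w\mid B_{n-1}]=1,\qquad \mathbb E[wf(X_n)\mid B_{n-1}]=-\tfrac\beta qM_{n-1}(\mathsf Kf). \tag{A.1}
$$
Since $|w-1|\le\beta$, the gate lies in $\mathcal H(\beta^2)$. Arrival $n$ multiplies the expectation of $f$ in a given slot by $1-\bar h/n$ and adds $-\frac{\bar h\beta}{nq}\mathbb EM_{n-1}(\mathsf Kf)$. By induction these expectations vanish for all centered $f$, so every slot has law $\pi$. It follows that $\mathbb E[w\mid X_n]=1$ as well.

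Define an operator $D_n$ by $\mathbb E[M_n(f)M_n(f')]=q\langle f,D_nf'\rangle$, so that $D_q=I$. Let $X'$ be the entry in slot $J_n$ of $B_{n-1}$, and let $\Delta f=f(X_n)-f(X')$. Writing $D=D_{n-1}$, (A.1) gives
$$
\begin{aligned}
\mathbb E[wM_{n-1}(f)\Delta f']&=-\langle f,(D+\beta D\mathsf K)f'\rangle,\\
\mathbb E[w\,\Delta f\,\Delta f']&=2\langle f,f'\rangle+\tfrac\beta q\langle f,(D\mathsf K+\mathsf KD)f'\rangle .
\end{aligned}
$$
With $\beta'=\beta(1-1/q)>0$, we obtain
$$
D_n=D+\frac{\bar h}{n}\big[2I-2D-\beta'(D\mathsf K+\mathsf KD)\big].
$$
Thus $D_N$ is diagonal in the eigenbasis of $\mathsf K$. At an eigenvalue $\lambda$ of $\mathsf K$, its entry is
$$
1-\frac{\beta'\lambda}{1+\beta'\lambda}\left[1-\prod_{n=q+1}^N\Big(1-\frac{2\bar h(1+\beta'\lambda)}n\Big)\right].
$$
Each factor lies in $(0,1)$ because $n\ge3$, so the entry is less than $1$. Therefore $\langle f,D_Nf\rangle<\|f\|^2$ for centered $f\ne0$. Summing over coordinates proves the claim. ∎

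## B Proof of Lemma 1

Let $f\ge0$ be bounded, and let $f_n$ be its expectation in a given slot at time $n$. Since $X_n$ is independent of $B_{n-1}$ and $h_0(X_n)\le H_n\le1$,
$$
f_n\le(1-p/n)f_{n-1}+\mathbb E_\pi f/n .
$$
Induction gives $f_n\le\mathbb E_\pi f/p$.

Replacing the slots in order shows that $\Lambda^q(B,\cdot)\ge(p/q)^q(h_0\pi/p)^{\otimes q}$. So $\Lambda^q$ strictly contracts signed measures of mass zero in total variation, and $\Pi$ exists and is unique. For such a measure $\zeta$, put $\|\zeta\|_*=\sum_{j\ge0}\|\zeta\Lambda^j\|_{\rm TV}$. Then $\|\zeta\|_*\le C_1\|\zeta\|_{\rm TV}$ for some $C_1=C_1(p,q)$, and
$$
\|\zeta\Lambda\|_*=\|\zeta\|_*-\|\zeta\|_{\rm TV}\le(1-1/C_1)\|\zeta\|_* .
$$
The law $\Pi_n$ of $B_n$ satisfies
$$
\Pi_n=(1-\tfrac qn)\Pi_{n-1}+\tfrac qn(\Pi_{n-1}\Lambda+\zeta_n),
$$
where $\zeta_n$ has mass zero and $\|\zeta_n\|_{\rm TV}\le2\mathbb E|H_n-h(B_{n-1},X_n)|\to0$. Hence
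$$
\|\Pi_n-\Pi\|_*\le\Big(1-\frac q{C_1n}\Big)\|\Pi_{n-1}-\Pi\|_*+o(1/n),
$$
which forces $\Pi_n\to\Pi$. The slot bound passes to $\Pi$. It also makes $\|\bar g(B_n)-m\|^2$ uniformly integrable, so the errors converge. The moments of $H_n$ converge because $H_n$ is bounded and $(B_{n-1},X_n)$ has law $\Pi_{n-1}\otimes\pi$.

Both versions of (3.3) are at least $h_0=\frac{1-b}{1+b}\mathbf 1_{\mathcal I}$. The slot bound uses only this fact, so $(B_{n-1},X_n)$ is tight. The solution $\theta$ of (3.1) is continuous in $\Sigma\ne0$, since zero eigenvalues contribute zero to the sum. Apart from the fixed indicator, (3.3) is therefore jointly continuous in $(v,m,\Sigma,B,x)$. Uniform continuity on compact sets gives $H_n-h(B_{n-1},X_n)\to0$ in probability, and hence in $L^1$. ∎

## C The Spectral Profile and Standardized Coordinates

The left side of (3.1) increases continuously from $0$ to $\infty$ with $\theta$, so $\theta(s)$ is well defined. The function $\theta\lambda t+(1-t)^2/t$ is minimized at $t=(1+\theta\lambda)^{-1/2}$. Hence
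$$
\Phi(s)=\min\Big\{\sum_i\lambda_it_i:\ 0<t_i\le1,\ \sum_i\frac{(1-t_i)^2}{t_i}\le s\Big\}.
$$
Every feasible point has $\sum_i1/t_i\le s+2d_0$, so Cauchy–Schwarz gives the first bound in (3.2). The feasible point $t_i=\min\{1,\operatorname{tr}\Sigma^{1/2}/(s\sqrt{\lambda_i})\}$ gives the second. Replacing $t_i$ by $\min\{1,\alpha t_i\}$ gives the third.

For $\theta>0$, define diagonal matrices $A=\operatorname{diag}(a_i)$ and $P$, and a number $T$, by
$$
a_i=\frac{\sqrt{1+\theta\lambda_i}-1}{q},\qquad P=A^2(A+I/q)^{-1},\qquad T=\operatorname{tr}A .
$$
Then $0\prec P\preceq A$. Write $\|u\|_M^2=u^\top Mu$ and $S=\sum_{x\in B}\xi(x)$. Since $a_i^2+2a_i/q=\theta\lambda_i/q^2$, almost surely
$$
\theta\|\bar g-m\|^2=\|AS\|^2+\tfrac2q\|S\|_A^2 . \tag{C.1}
$$
Also $P_{ii}=(1-t_i)^2/(qt_i)$ and $2a_i-P_{ii}=\theta\lambda_it_i/q$. For $\theta=\theta(q\rho)$, it follows that
$$
\operatorname{tr}P=\rho\le T\le2T-\rho=\theta\,\Phi(q\rho)/q . \tag{C.2}
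$$

Finally, define the tail function
$$
\tau(r)=\sup_{\|u\|=1}\mathbb E\big((u^\top\xi)^2-r\big)_+ .
$$
It decreases to $0$ because $\mathbb E\|\xi\|^2<\infty$, and (3.4) gives $\tau(r)\le K/(4r)$. By convexity, $\mathbb E(\zeta-r)_+\le\tau(r)$ whenever $\zeta$ is a convex combination of the $\xi_i^2$.

## D Proof of Theorem 1: Lower Bounds

Fix $q$, a number $\theta>0$, and a gate in $\mathcal H(\rho)$. Put $W=\theta\limsup_N\mathcal E(N)$. We may assume $W<\infty$. Each $\mathcal E(N)$ is finite, so the sequence is bounded. In this section, $o(1)$ refers to $N\to\infty$.

### D.1 Averaging over Time

Let $\alpha_n=\bar h_n/n$ and $\Gamma_N=\sum_{n=q+1}^N\alpha_n$, so $\Gamma_N\to\infty$. Independently of everything else, choose $n\in\{q+1,\dots,N\}$ with probability $\alpha_n/\Gamma_N$. Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for the resulting expectation and probability. Set
$$
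B=B_{n-1},\qquad X=X_n,\qquad w=H_n/\bar h_n .
$$
Let $X'$ be the entry of $B$ in slot $J_n$, let $B^+$ be $B$ with $X'$ replaced by $X$, and let $\Delta=\xi(X)-\xi(X')$. Then $X\sim\pi$, and $X'$ is a uniform entry of $B$ given $(B,X,w)$. Moreover,
$$
\bar{\mathbb E}w=1,\qquad \bar{\mathbb E}(w-1)^2\le\rho+o(1),\qquad \bar{\mathbb E}\big[\|AS\|^2+\tfrac2q\|S\|_A^2\big]\le W+o(1). \tag{D.1}
$$
If $\sup_N\mathbb E|F(B_N)|<\infty$, telescoping gives
$$
\bar{\mathbb E}\big[w(F(B^+)-F(B))\big]=\frac{\mathbb EF(B_N)-\mathbb EF(B_q)}{q\Gamma_N}=o(1). \tag{D.2}
$$
Earlier gates may have seen $X_n$, so $B$ and $X$ need not be independent. The next lemma shows that this dependence vanishes on average.

**Lemma 2 (Decoupling).** *The relation $\bar{\mathbb E}F(B,X)=\bar{\mathbb E}\int F(B,x)\,d\pi(x)+o(1)$ holds in each of the following cases:*

1. *$F(B,x)=\varphi(B)f(x)$, with $\varphi$ bounded and $f\in L^1(\pi)$;*
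2. *$F$ is bounded and is Lipschitz in $\xi(x)$, uniformly in $B$.*

*Proof.* In case 1, approximation in $L^1(\pi)$, centering, and scaling reduce the claim to $|\varphi|,|f|\le1$ and $\mathbb E_\pi f=0$. The series $\Theta_n=\sum_{l\ge n}\alpha_lf(X_l)$ converges in $L^2$, and $\mathbb E\Theta_n^2\le2/n$. With $\varphi_n=\varphi(B_n)$, summation by parts gives
$$
\sum_{n=q+1}^N\alpha_n\varphi_{n-1}f(X_n)=\varphi_q\Theta_{q+1}-\varphi_N\Theta_{N+1}+\sum_{n=q+1}^N(\varphi_n-\varphi_{n-1})\Theta_{n+1}.
$$
We have $|\varphi_n-\varphi_{n-1}|\le2\cdot\mathbf 1\{U_n<q/n\}$, and $U_n$ is independent of the stream. The $n$-th term of the last sum therefore has expected absolute value $O(qn^{-3/2})$. The whole expression has bounded expectation, and we divide by $\Gamma_N$.

In case 2, approximate $\xi$ in $L^1(\pi)$ by a function with finitely many values, and apply case 1 to each value. ∎

### D.2 A Drift Inequality

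Let $\kappa\ge1$ and $R=2\kappa\sqrt{qT}$. Define the Huber function
$$
\Psi(u)=\begin{cases}\|u\|_A^2,&\|u\|_A\le R,\\ 2R\|u\|_A-R^2,&\|u\|_A>R.\end{cases}
$$
Put
$$
c=\min\{1,R/\|S\|_A\},\qquad \mathcal G=\{\|S\|_A\le R/2\},\qquad \chi=\min\{\|\Delta\|_A^2/T,\ \kappa\}.
$$
Since $\Psi$ is convex, its remainder after linearization at $S$ is nonnegative and nondecreasing along rays. On $\mathcal G$, this remainder equals $\|\Delta\|_A^2$ as long as $\|\Delta\|_A\le R/2$. As $R^2/4\ge\kappa T$,
$$
\Psi(S+\Delta)-\Psi(S)\ge2cS^\top A\Delta+T\chi\mathbf 1_{\mathcal G}. \tag{D.3}
$$

The vector $cAS$ is a bounded function of $B$. By Lemma 2, $cS^\top A\xi(X)$ has mean $o(1)$ and second moment at most $\bar{\mathbb E}\|AS\|^2+o(1)$. Writing $w=1+(w-1)$ gives
$$
2\bar{\mathbb E}[wcS^\top A\xi(X)]\ge-\rho-\bar{\mathbb E}\|AS\|^2-o(1).
$$
For the evicted entry, we use $c\|S\|_A^2\le R\|S\|_A$, Cauchy–Schwarz, and (D.1):
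$$
2\bar{\mathbb E}[wcS^\top A\xi(X')]=\tfrac2q\bar{\mathbb E}[wc\|S\|_A^2]\le\tfrac2q\bar{\mathbb E}\|S\|_A^2+\kappa\sqrt{8\rho TW}+o(1).
$$
Now multiply (D.3) by $w$, take expectations, and apply (D.2) and (D.1). Together with Markov's inequality, this yields
$$
T\,\bar{\mathbb E}[w\chi\mathbf 1_{\mathcal G}]\le\rho+W+\kappa\sqrt{8\rho TW}+o(1),
\qquad
\bar{\mathbb P}(\mathcal G^c)\le\frac W{2\kappa^2T}+o(1). \tag{D.4}
$$

### D.3 The Lower Bound in (a)

Let $\rho\le1$, $\theta=\theta(q\rho)$, and $\kappa=\rho^{-1/3}$. If $W\ge2T$, the claim follows from (C.2), so assume $W<2T$.

Define
$$
f(x')=\int\min\{\|\xi(x)-\xi(x')\|_A^2/T,\ \kappa\}\,d\pi(x)\in[0,\kappa].
$$
Lemma 2 gives $\bar{\mathbb E}\chi=\bar{\mathbb E}f(X')+o(1)$. Applying (D.2) to $\sum_{x\in B}f(x)$ gives $\bar{\mathbb E}[w(f(X)-f(X'))]=o(1)$, so
$$
\bar{\mathbb E}f(X')\ge\mathbb E_\pi f-\kappa\sqrt\rho-o(1).
$$
For independent copies $\xi,\tilde\xi$, the variable $\|\xi-\tilde\xi\|_A^2/T$ has mean $2$ and is at most $2\|\xi\|_A^2/T+2\|\tilde\xi\|_A^2/T$. Hence $\mathbb E_\pi f\ge2-4\tau(\kappa/4)$. Therefore
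$$
\begin{aligned}
\bar{\mathbb E}[w\chi\mathbf 1_{\mathcal G}]&\ge\bar{\mathbb E}\chi-\kappa\bar{\mathbb P}(\mathcal G^c)-\kappa\sqrt\rho-o(1)\\
&\ge2-4\tau(\kappa/4)-1/\kappa-2\kappa\sqrt\rho-o(1).
\end{aligned}
$$
Insert this into (D.4), using $\kappa\sqrt{8\rho TW}\le4\kappa\sqrt\rho\,T$. We obtain
$$
W\ge2T-\rho-\omega_-T,\qquad \omega_-=4\tau(\rho^{-1/3}/4)+7\rho^{1/6}.
$$
By (C.2), $W/\theta\ge(1-\omega_-)\Phi(q\rho)/q$. Under (3.4) and $\rho\le K^{-3}$, we have $\omega_-\le11\sqrt K\rho^{1/6}$.

### D.4 The Lower Bound in (b)

Let
$$
Q(r)=\sup_{\theta>0,\ u\in\mathbb R^{d_0}}\pi\big(\|\xi-u\|_A^2\le rT\big).
$$
This does not depend on $q$, because $A/T$ does not. Concavity of $\lambda\mapsto\sqrt{1+\theta\lambda}-1$ gives $A/T\succeq(\min_i\lambda_i/V)I$. For an atomless law, the largest mass of a ball tends to zero with its radius, so $Q(r)\to0$ as $r\to0$.

Under the density bound, $Q(r)\le4D_0\sqrt{2r}$. Indeed, on the event defining $Q$, the indices with $(\xi_i-u_i)^2\le2r$ carry at least half of the weights $a_i/T$, and Markov's inequality applies.

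Choose $r\in(0,1/2]$ and then $\varepsilon_1>0$ so that
$$
Q(2r)\le\frac1{8(1+\rho)},\qquad \varepsilon_1\le\frac1{4(1+\rho)},\qquad \varepsilon_1+\sqrt{8\rho\varepsilon_1}\le\frac r4 .
$$
Take $\kappa=1$, $\rho'=8\rho/r$, and $\theta=\theta(q\rho')$. By (C.2), $T\ge\rho'$, so $\rho\le rT/8$.

Suppose $W\le\varepsilon_1T$. Lemma 2, applied to a Lipschitz cutoff, gives $\bar{\mathbb P}(\chi<r)\le Q(2r)+o(1)$. The event $\mathcal G^c\cup\{\chi<r\}$ thus has probability at most $\frac1{4(1+\rho)}+o(1)$. By Cauchy–Schwarz, the integral of $w$ over it is at most $1/2+o(1)$. Then (D.4) gives $rT/2\le rT/8+rT/4$, a contradiction.

Hence $W>\varepsilon_1T$. By (C.2) and (3.2),
$$
\frac W\theta\ge\frac{\varepsilon_1}2\,\frac{\Phi(q\rho')}q\ge\frac{\varepsilon_1r}{16}\,\frac{\Phi(q\rho)}q .\qquad∎
$$

## E Proof of Theorem 1: Upper Bounds

In this section, $C$ denotes absolute constants. Consider (3.3) at design level $\rho$. Suppose that $\nu\ge\rho$ satisfies
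$$
\pi(\mathcal I^c)\le\nu\rho,\qquad \mathbb E_\pi\big[\|\xi\|_P^4\mathbf 1_{\mathcal I}\big]\le\nu\rho, \tag{E.1}
$$
and that
$$
\varepsilon=b+\sqrt{\tau(b^2/L^2)}+\sqrt\nu/L
$$
is below a sufficiently small absolute constant. In particular, $\rho\le\nu\le\varepsilon^2$. We show that the selectivity is at most $(1+C\varepsilon)\rho$ and that the limiting error is at most $(1+C\varepsilon)\Phi(q\rho)/q$.

### E.1 The Stationary Drift

By Lemma 1, we may work with independent $B\sim\Pi$ and $X\sim\pi$, and a uniform entry $X'$ of $B$. Put $\Delta=\xi(X)-\xi(X')$ and
$$
Y=\|AS\|,\qquad c=\min\{1,L/Y\},\qquad Z=c\,\xi(X)^\top AS .
$$
The eigenvalue of $G$ along $u_i$ is $qa_i/\lambda_i$, so (3.3) becomes
$$
w:=(1+b)h(B,X)=\mathbf 1_{\mathcal I}(X)\,(1-\operatorname{clip}_bZ).
$$
The kernel $\Lambda$ preserves $\mathcal I^q$, so $X'\in\mathcal I$ almost surely. The law of $X'$ is at most $\pi/p$, with $p\ge1-3\varepsilon$. By (E.1) and $P\succ0$, the vector $S$ has a finite fourth moment. For $F$ of at most cubic growth, invariance gives
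$$
\mathbb E\big[w(F(S+\Delta)-F(S))\big]=0. \tag{E.2}
$$

Write
$$
w=1-Z+(Z-\operatorname{clip}_bZ)-\mathbf 1_{\mathcal I^c}(X)(1-\operatorname{clip}_bZ).
$$
Given $B$, the third term has second moment at most
$$
\mathbb E[(Z^2-b^2)_+\mid B]\le(cY)^2\,\tau(b^2/L^2),
$$
because $cY\le L$. The fourth has second moment at most $4\nu\rho$. The $\xi_i$ are orthonormal, so Bessel's inequality yields
$$
\mathbb E[w\Delta\mid B]=-\Big(cA+\frac{\bar w}qI\Big)S+\eta,\qquad \|\eta\|\le\varepsilon cY+2\sqrt{\nu\rho}. \tag{E.3}
$$
Here $\bar w=\mathbb E[w\mid B]\ge1-2\varepsilon$.

### E.2 The Feedback Rarely Saturates

We claim that
$$
\mathbb E[Y^2\mathbf 1\{Y>L\}]\le C\varepsilon(\mathbb EY^2+\rho). \tag{E.4}
$$
To prove this, use the Lyapunov function
$$
\Xi(S)=\int_0^\infty\min_{\|Au\|\le r}\|S-u\|_P^2\,dr .
$$
It is at most $\|AS\|\,\|S\|_P^2$, so it has cubic growth.

Let $u_r$ be the minimizer at $S$. The Lagrange condition is $P(S-u_r)=\ell_rA^2u_r$ with $\ell_r\ge0$. Hence $S-u_r=D_rS$, where $D_r$ is diagonal with entries in $[0,1]$, and $D_r=0$ for $r\ge Y$. Put $D=\int_0^YD_r\,dr$, so $0\preceq D\preceq YI$.

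For $r\le Y+\|A\Delta\|$, use $u_r$ as a feasible point at $S+\Delta$. For larger $r$, both minima vanish. This gives
$$
\Xi(S+\Delta)-\Xi(S)\le2(PDS)^\top\Delta+(Y+\|A\Delta\|)\|\Delta\|_P^2 . \tag{E.5}
$$
We have $\|PDS\|\le Y^2$, and
$$
S^\top A^2DS=\int_0^Y(AS)^\top(AS-Au_r)\,dr\ge\int_0^YY(Y-r)\,dr=Y^3/2 .
$$
All the matrices are diagonal, and $P(cA+\bar wI/q)\succeq(1-2\varepsilon)cA^2$. Combining (E.2), (E.3), and (E.5), we get
$$
(1-4\varepsilon)\,\mathbb E[cY^3]\le4\sqrt{\nu\rho}\;\mathbb EY^2+\mathbb E\big[w(Y+\|A\Delta\|)\|\Delta\|_P^2\big].
$$
Since $P_{ii}\le1$, we have $a_i\le2$, and so $\operatorname{tr}A^2\le3\rho$. The bound on the law of $X'$ and (E.1) now give
$$
\mathbb E[w(Y+\|A\Delta\|)^2]\le C(\mathbb EY^2+\rho),\qquad \mathbb E[w\|\Delta\|_P^4]\le C\nu\rho .
$$
By Cauchy–Schwarz, $\mathbb E[cY^3]\le C\sqrt\nu\,(\mathbb EY^2+\rho)$. On $\{Y>L\}$ we have $cY^3=LY^2$, which proves (E.4).

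### E.3 Error and Selectivity

Let $M$ be diagonal with $0\preceq M\preceq2A$. Since $\xi(X)$ is centered and independent of $X'$,
$$
\mathbb E[w\|\Delta\|_M^2]\le(1+b)(1+1/p)\operatorname{tr}M\le(2+C\varepsilon)\operatorname{tr}M .
$$
Also,
$$
\begin{aligned}
S^\top M(cA+\bar wI/q)S&\ge(1-2\varepsilon)S^\top M(A+I/q)S-2Y^2\mathbf 1\{Y>L\},\\
|(MS)^\top\eta|&\le2Y\|\eta\|\le C\varepsilon(Y^2+\rho).
\end{aligned}
$$
Apply (E.2) to $F(S)=\|S\|_M^2$, and use (E.3) and (E.4):
$$
\mathbb E\big[S^\top M(A+I/q)S\big]\le(1+C\varepsilon)\operatorname{tr}M+C\varepsilon(\mathbb EY^2+\rho).
$$
With $M=P$, the left side is $\mathbb EY^2$, so $\mathbb EY^2\le(1+C\varepsilon)\rho$.

With $M=2A-P$, we have $M(A+I/q)=A^2+2A/q$. Then (C.1) and (C.2) give
$$
\mathbb E_\Pi\|\bar g-m\|^2\le(1+C\varepsilon)\,\Phi(q\rho)/q .
$$
Finally,
$$
\operatorname{Var}w\le\mathbb E(w-1)^2\le\pi(\mathcal I^c)+\mathbb EY^2\le(1+C\varepsilon)\rho,
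$$
and $\mathbb Ew\ge1-2\varepsilon$. The selectivity is therefore at most $(1+C\varepsilon)\rho$.

### E.4 Choice of Parameters

Under (3.4), let $\mathcal I$ be the whole space. Convexity gives $\mathbb E\|\xi\|_P^4\le K\rho^2$, so (E.1) holds with $\nu=K\rho$. For $b=\rho^{1/6}$ and $L=\rho^{1/3}$, we get $\varepsilon\le3\sqrt K\rho^{1/6}$.

In general, take
$$
\mathcal I=\{\|z\|^4\le1/\rho\},\qquad \nu=\rho+\frac{\pi(\mathcal I^c)}\rho+\rho\,\mathbb E[\|\xi\|^4\mathbf 1_{\mathcal I}],\qquad b=\nu^{1/6},\qquad L=\nu^{1/3}.
$$
Condition (E.1) holds because $P\preceq\rho I$. Since $\mathbb E\|z\|^4<\infty$, we have $\pi(\mathcal I^c)/\rho\to0$ as $\rho\to0$. Since $\|\xi\|^2\le\text{const}\cdot(1+\|z\|^4)$, the variable $\rho\|\xi\|^4\mathbf 1_{\mathcal I}$ is dominated by a multiple of $\|\xi\|^2$, and it tends to zero pointwise. Thus $\nu\to0$, and
$$
\varepsilon=2\nu^{1/6}+\sqrt{\tau(\nu^{-1/3})}\to0 .
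$$
In both cases $\varepsilon$ is independent of $q$.

To meet a selectivity budget $\rho$ exactly, let $\bar\varepsilon$ be the supremum of $\varepsilon$ over design levels at most $\rho$, and use the design level $\rho/(1+C\bar\varepsilon)$. The gate then lies in $\mathcal H(\rho)$. By (3.2), its limiting error is at most $(1+C\bar\varepsilon)^2\Phi(q\rho)/q$. Taking $\omega=\max\{\omega_-,(1+C\bar\varepsilon)^2-1\}$ proves (a).

For (b), decrease $\rho_0$ if necessary so that $\omega\le1$ on $(0,\rho_0]$, and let $\rho_1=\min\{\rho,\rho_0\}$. Then
$$
\mathcal E^\star(q,\rho)\le\mathcal E^\star(q,\rho_1)\le\frac{2\Phi(q\rho_1)}q\le\frac{2\rho}{\rho_1}\,\frac{\Phi(q\rho)}q .\qquad∎
$$

## F Proof of Theorem 1: Margin Stability

The upper estimate follows the argument of [1]. Let $\mathsf H$ be the average of $\nabla^2\hat{\mathcal J}$ along the segment from $v^\star$ to $\hat v$. The common convex term cancels and both minimizers are stationary points, so
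$$
\bar g-m=\nabla\hat{\mathcal J}(v^\star)-\nabla\mathcal J(v^\star)=\mathsf H(v^\star-\hat v).
$$
Hence $\|\hat v-v^\star\|\le\|\bar g-m\|/\mu$. Under the upper curvature bound, we also have $\|\hat v-v^\star\|\ge\|\bar g-m\|/\mu_1$.

The squared margin deviation equals $(\psi(z_*)^\top(\hat v-v^\star))^2$. Cauchy–Schwarz and part (a) give the first claim of (c). Averaging over the independent test sample gives at least $\mu_0\|\hat v-v^\star\|^2$, which proves the second. ∎

## G Proof of Corollary 1

For a fixed gate $h$ with positive mean, let $w=h/\mathbb E_\pi h$. Lemma 1 applies with $\Pi=(w\pi)^{\otimes q}$ and recovers (1.1). Moreover,
$$
\frac{\tilde V}q+\|\delta\|^2\ge\frac{\tilde V+\|\delta\|^2}q=\frac1q\,\mathbb E_\pi\big[w\|g-m\|^2\big].
$$
The last expectation is positive unless the gate admits only samples with $g=m$.

The variable $\zeta=\|g-m\|^2/V$ is a convex combination of the $\xi_i^2$. If $\operatorname{Var}w\le\rho$, then with $\kappa=\rho^{-1/3}$,
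$$
\mathbb E_\pi[w\zeta]\ge\mathbb E_\pi[w\min\{\zeta,\kappa\}]\ge1-\tau(\kappa)-\kappa\sqrt\rho\ge1-\omega(\rho).
$$
The bound for the feedback gate follows from Theorem 1(a) and (3.2). Comparing it with the first display gives the factor of order $q$. ∎
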